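\documentclass[11pt, a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}
\usepackage{mathtools, amssymb, amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\N}{N}
\newcommand*{\loo}{\widehat{\mathrm{elpd}}_{\mathrm{LOO}}(M \mid y)}
\newcommand*{\Vsym}{\widehat{V}_{\mathrm{sym}}}
\newcommand*{\sm}{\sigma_{\mathrm{m}}}

\title{\large\bfseries A short proof that the leave-one-out cross-validation
variance can be estimated without bias in a Bayesian normal model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A leave-one-out cross-validation (LOO-CV) score is usually reported with an
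estimate of its sampling variance, and no such estimate is unbiased for all
models and utilities. \citet{sivula2022} proved that an unbiased estimator does
exist for the log score in the Bayesian normal model with fixed variance. Their
proof computes the variance through a long expansion in moments and then
estimates each term. We give a proof of a few lines in which only the mean of
the score is computed. Apart from a known constant, the score is a quadratic
form whose mean can be estimated from any two observations, so two disjoint
pairs estimate its squared mean. The observations need not be identically
distributed, and the original assumption of common third and fourth moments is
dropped. Averaging over the pairs recovers the original estimator.
\end{abstract}

\section{Introduction}
\label{sec_intro}

Leave-one-out cross-validation (LOO-CV) scores a Bayesian model by predicting
each observation from all the others. The resulting terms are dependent, which
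makes the variance of their sum hard to estimate. \citet{bengio2004} showed that
there is no universally unbiased estimator of the variance of cross-validation.
For a particular model the situation can be better:
\citet[Proposition~2.3]{sivula2022} constructed an unbiased estimator for the
normal model with fixed variance under the log score. They first derive the
variances and covariances of the pointwise terms from mixed moments of the
leave-one-out means, and then build unbiased estimators for the four moment
expressions that appear. We know of no other published proof of their result.

We show that both steps can be skipped. The square of a statistic $Q$ is always
unbiased for $\E[Q^2]$, so estimating $\Var(Q)$ amounts to estimating $\E[Q]^2$.
For this it is enough to multiply two independent unbiased estimators of
$\E[Q]$, and in the normal model each of them needs only two observations.

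This device is classical. Products of estimators on disjoint subsamples appear
in \citet{halmos1946}. The closest construction is that of \citet{wang2014}, who
estimate the variance of a U-statistic of i.i.d.\ data by its square minus the
average product of the kernel over disjoint subsamples
\citep[see also][]{shirahata1992}. They and \citet{fuchs2013} apply such
estimators to cross-validation. There the kernel contains a whole training set
and may involve at most half of the data, which excludes LOO-CV. The quadratic
structure of the score is also known. It is the starting point of the
calculations of \citet{sivula2020,sivula2022}, and \citet{oconnell2026} use it
to obtain the exact cross-validation variance of the sample mean under squared
error. Our contribution is to notice that these two ingredients prove the result
directly, with no variance formula, no U-statistic theory, and no assumption of
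identical distributions.

Section~\ref{sec_setting} fixes the notation. Section~\ref{sec_method} gives the
complete proof, followed by some supplementary results that the proof does not
use. Section~\ref{sec_experiment} checks the estimator in a small exact
experiment, and Section~\ref{sec_discussion} discusses the scope of the
argument.

\subsection{Problem setting}
\label{sec_setting}

Let $y=(y_1,\dots,y_n)$ be real observations, and write $y_{-i}$ for the data
without $y_i$. For a model $M$ with posterior predictive density $p_M$, the
LOO-CV estimate of the expected log pointwise predictive density (elpd) is
\begin{equation}
  \loo = \sum_{i=1}^n \log p_M(y_i \mid y_{-i}) \,.
\end{equation}
The target is $\Var\bigl(\loo\bigr)$ under the true distribution of $y$, which
need not agree with $M$. An estimator may depend on $y$, on $n$, and on the
fixed constants of the model. It is unbiased if its expectation equals the
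target for every true distribution allowed by the assumptions.

\section{Unbiased variance estimator from two pairs of observations}
\label{sec_method}

About the true distribution we assume that $y_1,\dots,y_n$ are independent and
that, for some unknown $\mu$ and $\sigma^2$,
\begin{equation}
  \E[y_i]=\mu \,, \qquad \Var(y_i)=\sigma^2 \,, \qquad \E[y_i^4]<\infty \,,
  \qquad i=1,\dots,n \,.
  \label{eq_assumptions}
\end{equation}
\citet{sivula2022} require in addition that the third and fourth moments do not
depend on $i$. The model $M$ is the same as theirs: the observations are
conditionally independent given $\theta$, with
\begin{equation}
  y_i \mid \theta, M \sim \N(\theta,\sm^2) \,, \qquad
  \theta \sim \N(0,\sigma_0^2) \,,
  \label{eq_model}
\end{equation}
where $\sm^2$ and $\sigma_0^2$ are arbitrary known positive constants.
Lemma~\ref{lemma_quadratic} records the form of the score, and
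Proposition~\ref{prop_main} is the main result.

\begin{lemma}
\label{lemma_quadratic}
For the model in Equation~\eqref{eq_model}, there are a known constant $d$ and a
known symmetric matrix $A$ such that $\loo=d+Q$, where
$Q=\sum_{i,j}A_{ij}y_iy_j$.
\end{lemma}

\begin{proof}
Put $w=\sigma_0^2/(\sm^2+(n-1)\sigma_0^2)$ and $v=(1+w)\sm^2$. By normal
conjugacy, the posterior of $\theta$ given $y_{-i}$ is
$\N(w\sum_{j\neq i}y_j,\,w\sm^2)$. The predictive distribution of $y_i$ is
therefore $\N(w\sum_{j\neq i}y_j,\,v)$, and
\begin{equation}
  \loo = -\frac{n}{2}\log(2\pi v)
  -\frac{1}{2v}\sum_{i=1}^n\Bigl(y_i-w\sum_{j\neq i}y_j\Bigr)^2 \,.
  \label{eq_score}
\end{equation}
The first term is $d$ and the second is $Q$.
\end{proof}

\begin{proposition}
\label{prop_main}
Let $n\geq4$, let the observations be independent and satisfy
Equation~\eqref{eq_assumptions}, and let $M$ be the model in
Equation~\eqref{eq_model}. Put $\alpha=\sum_iA_{ii}$,
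$\beta=\sum_{i\neq j}A_{ij}$, and $T_{ij}=\alpha y_i^2+\beta y_iy_j$. Then
\begin{equation}
  \widehat{V} = Q^2-T_{12}\,T_{34}
\end{equation}
is an unbiased estimator of $\Var\bigl(\loo\bigr)$.
\end{proposition}

\begin{proof}
For $i\neq j$ we have $\E[y_i^2]=\mu^2+\sigma^2$ and $\E[y_iy_j]=\mu^2$, so
\begin{equation}
  \E[Q]=\alpha(\mu^2+\sigma^2)+\beta\mu^2=\E[T_{ij}] \,.
  \label{eq_mean}
\end{equation}
The variables $T_{12}$ and $T_{34}$ are independent, and $\E[Q^2]$ is finite
because the fourth moments are. Hence
\[
  \E[\widehat{V}]=\E[Q^2]-\E[Q]^2=\Var(Q)=\Var\bigl(\loo\bigr) \,. \qedhere
\]
\end{proof}

This completes the proof of the result of \citet{sivula2022}, under weaker
assumptions.

\subsection{Supplementary results}

The next three lemmas give a symmetric version of the estimator, the value of
the variance, and the limits of the assumptions. Reading off the coefficients in
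Equation~\eqref{eq_score} shows that, for $n\geq2$,
\begin{gather}
  Q=\frac{\alpha}{n}\sum_i y_i^2+\frac{\beta}{n(n-1)}\sum_{i\neq j}y_iy_j \,,
  \label{eq_Q}\\
  \alpha=-\frac{n\bigl(1+(n-1)w^2\bigr)}{2v} \,, \qquad
  \beta=\frac{n(n-1)\,w\,\bigl(2-(n-2)w\bigr)}{2v} \,.
  \label{eq_alpha_beta}
\end{gather}
Since $0<w<1/(n-1)$, we have $\beta>0$.

Singling out four observations is convenient for the proof, but in practice one
should average over all choices. Write $(n)_r=n(n-1)\cdots(n-r+1)$ and
$s_r=\sum_iy_i^r$, and let
\begin{gather*}
  B_2=s_2^2-s_4 \,, \qquad
  B_3=s_2(s_1^2-s_2)-2(s_1s_3-s_4) \,, \\
  B_4=(s_1^2-s_2)^2-4B_3-2B_2 \,.
\end{gather*}

\begin{lemma}
\label{lemma_symmetric}
In the setting of Proposition~\ref{prop_main}, the average of $\widehat{V}$ over
all orderings of the data is
\begin{equation}
  \Vsym=Q^2-\alpha^2\frac{B_2}{(n)_2}-2\alpha\beta\frac{B_3}{(n)_3}
  -\beta^2\frac{B_4}{(n)_4} \,.
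  \label{eq_symmetric}
\end{equation}
It is unbiased, and it is the only unbiased estimator that is a symmetric
function of $y$.
\end{lemma}

\noindent\emph{Proof.} See Appendix~\ref{app_symmetric}.

\begin{remark}
The estimator of \citet{sivula2022} is symmetric, and they show it to be
unbiased in particular for i.i.d.\ data with finite support. Our uniqueness
proof uses only such data, so their estimator equals $\Vsym$. It can thus be
evaluated in $O(n)$ operations, and it stays unbiased when the third and fourth
moments vary with $i$.
\end{remark}

\begin{lemma}
\label{lemma_variance}
In the setting of Proposition~\ref{prop_main}, let
$\mu_r=n^{-1}\sum_i\E[(y_i-\mu)^r]$ for $r=3,4$. Then
\begin{equation}
  \Var(Q)=\frac{\alpha^2(\mu_4-\sigma^4)+4\alpha(\alpha+\beta)\mu\mu_3
  +4(\alpha+\beta)^2\mu^2\sigma^2}{n}+\frac{2\beta^2\sigma^4}{n(n-1)} \,.
  \label{eq_variance}
\end{equation}
\end{lemma}

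\noindent\emph{Proof.} See Appendix~\ref{app_variance}.

\begin{remark}
In terms of the constants $a$, $b$, and $c$ of \citet{sivula2022}, we have
$\alpha=n\bigl(a+c/(n-1)\bigr)$ and $\alpha+\beta=n(a+b+c)$. With this
substitution, Equation~\eqref{eq_variance} is the formula in their Lemma~2.1.
\end{remark}

\begin{lemma}
\label{lemma_sharp}
Let $n\geq2$ and let $M$ be the model in Equation~\eqref{eq_model}. Consider the
distributions on $\{0,1\}^n$ under which the $y_i$ are identically distributed
and any three or fewer of them are independent. No estimator of
$\Var\bigl(\loo\bigr)$ is unbiased for all these distributions.
\end{lemma}

\noindent\emph{Proof.} See Appendix~\ref{app_sharp}.

\begin{remark}
Lemma~\ref{lemma_sharp} shows that no unbiased estimator exists for $n=2$ or
$n=3$, even with i.i.d.\ data. It also settles how the independence assumption
must be read. \citet{sivula2022} assume independent observations and use mutual
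independence in their proof, although their Equation~(5) displays only the
pairwise condition. Pairwise independence alone would not suffice. The proof of
Proposition~\ref{prop_main} needs only that any four observations are
independent, and four cannot be replaced by three.
\end{remark}

\section{Exact experiment}
\label{sec_experiment}

A small case lets the reader check the formulas by hand. Take $n=4$ and
$\sm^2=\sigma_0^2=1$, so that $w=1/4$, $v=5/4$, $\alpha=-76/40$, and
$\beta=72/40$. Let the observations be independent and uniform on $\{0,1\}$.
Every symmetric statistic is then a function of $k=\sum_iy_i$, and
$Q=-(25k-6k^2)/40$. Table~\ref{tab_exact} lists $\Vsym$ together with the naive
estimator, which is $n$ times the sample variance of the pointwise terms.

\begin{table}[htb]
\centering
\caption{The score and the two variance estimators for four fair binary
observations.}
\label{tab_exact}
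\begin{tabular}{lcccccc}
\toprule
$k$ & 0 & 1 & 2 & 3 & 4 & Expectation\\
Probability & $1/16$ & $4/16$ & $6/16$ & $4/16$ & $1/16$ & \\
\midrule
$-40\,Q$ & 0 & 19 & 26 & 21 & 4 & 20\\
$1600\,Q^2$ & 0 & 361 & 676 & 441 & 16 & 455\\
$1600\,\Vsym$ & 0 & 361 & $-860/3$ & 289 & 0 & 55\\
$1600\times{}$naive & 0 & 225 & $100/3$ & 25 & 0 & 75\\
\bottomrule
\end{tabular}
\end{table}

The true variance is $(455-20^2)/1600=55/1600$. This equals the expectation of
$\Vsym$, while the naive estimator has expectation $75/1600$. The column $k=2$
shows that the unbiased estimate can be negative.

\section{Discussion}
\label{sec_discussion}

Whether the variance of a cross-validation score can be estimated without bias
is decided by the mean of the score. In the normal model every pointwise term
involves all $n$ observations, but the mean of their sum can be estimated from
two, and this is why four observations suffice.

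The proof of Proposition~\ref{prop_main} uses nothing about the matrix $A$
except that it is known. It therefore applies unchanged to $K$-fold
cross-validation of the same model with any fixed folds, equal in size or not.
It also applies to the difference between the scores of two such models with
different $\sm^2$ and $\sigma_0^2$, which is the quantity of interest in model
comparison. The argument does not extend automatically to models with unknown
variance, whose log predictive density is not a polynomial in the data. It also
says nothing about the calibration of intervals built from the estimate.

\appendix

\section{Proofs for the supplementary lemmas}

Proposition~\ref{prop_main} does not depend on anything in this appendix.

\subsection{Proof of Lemma~\ref{lemma_symmetric}}
\label{app_symmetric}

We show that the average of $\widehat{V}$ is unbiased, has the stated form, and
is unique. The uniqueness argument is due to \citet{halmos1946}.

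\begin{proof}
By Equation~\eqref{eq_Q}, $Q$ is symmetric in $y$. The average in question is
therefore the average of $Q^2-T_{ij}T_{kl}$ over distinct $i,j,k,l$. Each of
these terms is unbiased by the proof of Proposition~\ref{prop_main}, and
\[
  T_{ij}T_{kl}=\alpha^2y_i^2y_k^2
  +\alpha\beta\,(y_i^2y_ky_l+y_k^2y_iy_j)+\beta^2y_iy_jy_ky_l \,.
\]
Let $\sum'$ denote a sum over ordered tuples of distinct indices. We have
$\sum'y_i^ry_j^t=s_rs_t-s_{r+t}$, and grouping terms by coinciding indices gives
\begin{align*}
  s_2\,{\sum}'y_iy_j &= {\sum}'y_i^2y_jy_k+2\,{\sum}'y_i^3y_j \,,\\
  \Bigl({\sum}'y_iy_j\Bigr)^2 &= {\sum}'y_iy_jy_ky_l+4\,{\sum}'y_i^2y_jy_k
  +2\,{\sum}'y_i^2y_j^2 \,.
\end{align*}
Thus $B_2=\sum'y_i^2y_j^2$, $B_3=\sum'y_i^2y_jy_k$, and
$B_4=\sum'y_iy_jy_ky_l$. The sum $B_r$ has $(n)_r$ terms, which yields
Equation~\eqref{eq_symmetric}.

For uniqueness, let $f$ be the difference of two symmetric unbiased estimators
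and fix $x\in\mathbb{R}^n$. If the data are i.i.d.\ from
$\sum_kp_k\delta_{x_k}$, then
\[
  0=\E[f(y)]=\sum_{k_1,\dots,k_n}p_{k_1}\cdots p_{k_n}\,
  f(x_{k_1},\dots,x_{k_n}) \,.
\]
The right side is a homogeneous polynomial in $p_1,\dots,p_n$. It vanishes on
the probability simplex, hence on the positive orthant, and hence identically.
Its coefficient of $p_1\cdots p_n$ is $n!\,f(x)$, so $f(x)=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma_variance}}
\label{app_variance}

We compute $\Var(Q)$ by splitting $Q$ into uncorrelated terms, in the manner of
\citet{hoeffding1948}.

\begin{proof}
Put $e_i=y_i-\mu$ and $u_i=\alpha(e_i^2-\sigma^2)+2(\alpha+\beta)\mu e_i$.
Substituting in Equation~\eqref{eq_Q} gives
\[
  Q-\E[Q]=\frac1n\sum_iu_i+\frac{2\beta}{n(n-1)}\sum_{i<j}e_ie_j \,.
\]
The product of any two different summands contains a factor of mean zero that is
independent of the remaining factors, so the summands are uncorrelated. Their
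variances follow from $\E[e_i^2e_j^2]=\sigma^4$ and
\[
  \E[u_i^2]=\alpha^2\bigl(\E[e_i^4]-\sigma^4\bigr)
  +4\alpha(\alpha+\beta)\mu\E[e_i^3]+4(\alpha+\beta)^2\mu^2\sigma^2 \,.
\]
Adding them gives Equation~\eqref{eq_variance}.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma_sharp}}
\label{app_sharp}

We rule out an unbiased estimator by combining two standard tools: comparing
polynomial degrees under Bernoulli sampling, and the parity construction of
variables with limited independence.

\begin{proof}
Suppose that $f$ is unbiased and put $g=Q^2-f$. Equation~\eqref{eq_mean} needs
only pairwise independence, so every distribution in the class with $\E[y_i]=p$
satisfies
\begin{equation}
  \E[g]=\E[Q]^2=(\alpha p+\beta p^2)^2 \,.
  \label{eq_quartic}
\end{equation}
The functions $\chi_S(y)=\prod_{i\in S}(1-2y_i)$, for
$S\subseteq\{1,\dots,n\}$, form an orthonormal basis under the uniform
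distribution on $\{0,1\}^n$. Write $g=\sum_Sg_S\chi_S$.

Let $|S|\geq4$. Under the probability mass function $2^{-n}(1+\chi_S)$, any
three coordinates are jointly uniform, because summing over another coordinate
in $S$ cancels $\chi_S$. This distribution and the uniform one both belong to
the class with $p=1/2$, and they give $g$ the means $g_\emptyset+g_S$ and
$g_\emptyset$, respectively. Equation~\eqref{eq_quartic} then forces $g_S=0$.

For i.i.d.\ Bernoulli$(p)$ data it follows that
$\E[g]=\sum_{|S|\leq3}g_S(1-2p)^{|S|}$, which has degree at most three in $p$.
This contradicts Equation~\eqref{eq_quartic}, since $\beta>0$.
\end{proof}

\end{document}
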